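\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\eq}{eq}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Provably efficient neural network training for image classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}

Huang proved that a class of $n\times n$ images has a neural network representation of polynomial size under two assumptions: each row has polynomially many configurations, and fixing a row leaves a matrix of constant rank $r$ between the parts above and below it. He left open whether a network can also be trained efficiently. We show that it can, under the same assumptions and from random examples drawn from an arbitrary distribution. In time $\poly(n^{r/\rho},1/\epsilon)$ we obtain a network with error at most $\epsilon$, apart from images that can be brought into the class by moving a fraction $\rho$ of their black pixels. Stochastic gradient descent on the output layer of a random ReLU network has a similar guarantee. Conversely, the exponent of any statistical query algorithm is at least of order $r^{\Omega(1/\log\log r)}/\rho$, so our dependence on $\rho$ is optimal for such algorithms. Polynomial rank, which suffices for representation, does not permit training even in quasi-polynomial time, unless RSA can be broken in quasi-polynomial time.

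\end{abstract}

\section{Introduction}

A theory of neural networks for image classification has to explain why a small network can describe a class of images, and why such a network can be found from examples. Huang \cite{Hua17} addressed the first question. Let $f:\{0,1\}^{n\times n}\to\{0,1\}$ be the indicator function of a class of black-and-white images, such as all handwritten zeros of any size and position. He identified two structural properties of $f$ and deduced that $f$ has a convolutional arithmetic circuit (ConvAC) and a tensor train of size $\poly n$. He posed the second question as the more important one: specify how the training set is generated, train in polynomial time, and prove that the result generalizes.

There is an obstacle. The two properties hold for read-once branching programs of constant width. These include parity functions, which cannot be learned efficiently with statistical queries \cite{Kea98}, and already at width three they are as hard to learn as disjunctive normal forms \cite{EKR95}. In the hard instances, however, a tiny change of the input changes the label. A classifier of digits is not expected to resolve such differences.

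In this paper, we show that tiny differences are the only obstacle. We keep both of Huang's assumptions and make no assumption on the distribution of the examples. For any constant $\rho>0$, we train in polynomial time a network that accepts almost all test images in the class. Moreover, every image that it accepts, among all $2^{n^2}$, becomes a member of the class after at most a fraction $\rho$ of its ink is moved (Theorem \ref{t1}). If different classes are separated by such a margin, the test error is therefore arbitrarily small. Stochastic gradient descent also achieves this (Theorem \ref{t2}). Both results follow from a local-to-global inequality for low-rank sets (Lemma \ref{l1}).

We then determine the limits of efficient training. For statistical query algorithms and rank bounds $r\ge2$, polynomial time is possible precisely when both the rank and the inverse margin are bounded (Theorem \ref{t3}). Polynomial rank is cryptographically hard even at constant margin (Theorem \ref{t4}). Thus the constant in Huang's second assumption, which can be replaced by a polynomial for the purpose of representation, is essential for training.

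\section{Assumptions} \label{s2}

In this section, we recall the assumptions of Ref.~\cite{Hua17} and define the learning problem.

Write $x_i\in\{0,1\}^n$ for the $i$th row of an image $x$, with $1$ standing for black. The \emph{ink} $|x|$ of an image, or of a part of an image, is its number of black pixels.

\begin{assumption} \label{a1}
For every $i$, the set $\{x_i:f(x)=1\}$ has at most $\sigma=\poly n$ elements.
\end{assumption}

For $y\in\{0,1\}^n$, define the matrix $F_{i,y}(u,v)=f(uyv)$. Here $u$ ranges over the configurations of the rows above the $i$th, $v$ ranges over those of the rows below it, and $uyv$ is the image obtained by stacking the three parts.

\begin{assumption} \label{a2}
For all $i$ and $y$, we have $\rank F_{i,y}\le r$.
\end{assumption}

Ref.~\cite{Hua17} takes $r=O(1)$, and argues that $\sigma=O(n^2)$ and $r=2$ for handwritten zeros. We keep $r\ge1$ as a parameter. The learner knows the numbers $\sigma$ and $r$, but not the row configurations.

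The training set consists of pairs $(x,f(x))$, where the images are drawn independently from an unknown and arbitrary distribution $\mathcal D$ on $\{0,1\}^{n\times n}$. The error of a classifier $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$. Nothing is assumed about the images with $f(x)=0$. If there are several labels, one trains a classifier for each.

We say that $x$ is \emph{$\rho$-close to the class} if there is an image $z$ with $f(z)=1$ and $|z|=|x|$ such that at most $\rho|x|$ black pixels of $x$ are white in $z$. Distances are measured relative to the ink because a digit may occupy a very small part of the image. Define
\begin{equation}
\beta_\rho=\Pr_{x\sim\mathcal D}\bigl[f(x)=0\text{ and $x$ is $\rho$-close to the class}\bigr].
\end{equation}
This is the probability of a borderline negative example. Informally, turning a legible ``$8$'' into a ``$0$'' takes a constant fraction of its ink, whatever its size, so one expects $\beta_\rho$ to be small for a small constant $\rho$. The proofs do not rely on this expectation: $\beta_\rho$ appears explicitly in the error bounds.

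\section{Local consistency}

In this section, we prove that an image is close to the class as soon as every small set of its rows is compatible with the class. We first consider words over arbitrary finite alphabets. Neither the length of the words nor the sizes of the alphabets enter the bound.

\begin{lemma} \label{l1}
Let $L\subseteq\Sigma_1\times\cdots\times\Sigma_n$. Suppose that for every $j$ and $y\in\Sigma_j$, the matrix $M_{j,y}(u,v)=\mathbf 1[uyv\in L]$ has rank at most $r$. Let $q\ge1$, and let $x$ be a word such that for every set $S$ of at most $q$ positions, some word of $L$ agrees with $x$ on $S$. Then, for any weights $w_1,\ldots,w_n\ge0$,
\begin{equation} \label{main}
\min_{z\in L}\sum_{j:z_j\ne x_j}w_j\le\frac rq\sum_{j=1}^nw_j.
\end{equation}
\end{lemma}

\begin{proof}
Denote the left-hand side by $\delta$. For $z\in L$ and $0\le j\le n$, let
\begin{equation}
c_j(z)=\sum_{i\le j:\,z_i\ne x_i}w_i,\qquad\mu_j(z)=\min\{c_j(z'):z'\in L,~z'_i=z_i\text{ for all }i>j\}.
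\end{equation}
Thus, $\mu_j(z)$ is the cost of the cheapest prefix that can be attached to $z_{j+1}\cdots z_n$. We have $\mu_0(z)=0$ and $\mu_n(z)=\delta$. A minimizer for $\mu_{j-1}(z)$ is a candidate for $\mu_j(z)$, so
\begin{equation} \label{step}
\mu_j(z)\le\mu_{j-1}(z)+w_j\mathbf 1[z_j\ne x_j].
\end{equation}

We claim that the set
\begin{equation}
C_j=\{\mu_{j-1}(z):z\in L,~z_j=x_j\}
\end{equation}
has at most $r$ elements. Let $\gamma_1<\cdots<\gamma_t$ be its elements. For each $a$, choose a word $z^a=u_ax_jv_a\in L$ with $\mu_{j-1}(z^a)=\gamma_a$. Replacing $u_a$ by a cheapest prefix, we may assume $c_{j-1}(z^a)=\gamma_a$. If $a<b$, then $u_ax_jv_b\notin L$, since otherwise $\mu_{j-1}(z^b)\le\gamma_a$. Hence the rows $u_a$ and columns $v_b$ form a triangular submatrix of $M_{j,x_j}$ with ones on the diagonal, and $t\le r$.

For $0\le k\le q$, define the smallest cost that can be guaranteed by pinning $k$ positions:
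\begin{equation}
\phi_k(j)=\min_{|S|\le k}~\max\{\mu_j(z):z\in L,~z\text{ agrees with $x$ on $S$}\}.
\end{equation}
By hypothesis, every maximum is over a nonempty set. We have $\phi_k(0)=0$, $\phi_k(n)=\delta$, and $\phi_0(j)\ge\phi_1(j)\ge\cdots\ge\phi_q(j)$. Eq.~(\ref{step}) gives
\begin{equation} \label{slow}
\phi_k(j)\le\phi_k(j-1)+w_j.
\end{equation}

Fix $j\ge1$. For $1\le k\le q$, consider the possibly empty interval
\begin{equation}
I_k=\bigl(\phi_k(j-1),\,\phi_{k-1}(j-1)\bigr].
\end{equation}
Suppose $I_k$ contains no element of $C_j$. Let $S$ attain the minimum in $\phi_{k-1}(j-1)$, and let $z\in L$ agree with $x$ on $S\cup\{j\}$. The number $\mu_{j-1}(z)$ belongs to $C_j$ and is at most $\phi_{k-1}(j-1)$. It is therefore at most $\phi_k(j-1)$. Since $z_j=x_j$, Eq.~(\ref{step}) gives the same bound for $\mu_j(z)$. As $|S\cup\{j\}|\le k$, we conclude that $\phi_k(j)\le\phi_k(j-1)$.

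The intervals $I_1,\ldots,I_q$ are pairwise disjoint, so at most $r$ of them meet $C_j$. Thus at most $r$ of the quantities $\phi_1,\ldots,\phi_q$ increase at position $j$, each by at most $w_j$ according to Eq.~(\ref{slow}). Summing over $j$,
\[
q\delta=\sum_{k=1}^q\phi_k(n)\le r\sum_{j=1}^nw_j.\qedhere
\]
\end{proof}

The factor $r/q$ is asymptotically sharp. Divide the positions into $J$ equal blocks, and let $L$ consist of the binary words that have fewer than $t$ ones in some block. A counter with $t+2$ states recognizes $L$, so we may take $r=t+2$. The all-ones word is compatible with $L$ on any $q=Jt-1$ positions. With unit weights, its distance from $L$ is $n/J-t+1$, which is asymptotic to $(r-2)n/(q+1)$ as $n\to\infty$.

To apply Lemma \ref{l1} to images, we have to prevent the repaired rows from containing much more ink than the original ones. We do so by recording the ink along with each row. Let
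\begin{equation}
\tau_i(x)=\Bigl(x_i,~\sum_{j<i}|x_j|,~\sum_{j>i}|x_j|\Bigr).
\end{equation}
For $0<\rho<1$, set $q=\min\{n,\lceil r/\rho\rceil\}$. The \emph{pattern} of $x$ on a set $S$ of $q$ rows is the list $(i,\tau_i(x))_{i\in S}$. Equivalently, it specifies $S$, the rows in $S$, and the ink in each of the at most $q+1$ \emph{bands} of consecutive rows outside $S$. A pattern is \emph{valid} if it occurs in some image of the class. By Assumption \ref{a1}, the number of valid patterns is at most
\begin{equation}
\Pi=\bigl(n\sigma(n^2+1)^2\bigr)^q=n^{O(r/\rho)}.
\end{equation}

\begin{corollary} \label{c1}
Under Assumption \ref{a2}, an image all of whose patterns are valid is $\rho$-close to the class.
\end{corollary}

\begin{proof}
Let $x$ be such an image. If $q=n$, then $f(x)=1$. Otherwise $r/q\le\rho$. Let
\[
L=\{(\tau_1(z),\ldots,\tau_n(z)):f(z)=1,~|z|=|x|\}.
\]
Consider a symbol $(y,s,t)$ at position $i$. Its matrix is zero unless $s+|y|+t=|x|$. In that case it is, up to zero rows and columns, the submatrix of $F_{i,y}$ given by the upper parts with ink $s$ and the lower parts with ink $t$. Its rank is thus at most $r$.

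An image that shares a pattern with $x$ has the same ink as $x$. Hence the word $(\tau_i(x))_i$ satisfies the hypothesis of Lemma \ref{l1}. Take $w_i=|x_i|$. We obtain $z$ with $f(z)=1$ and $|z|=|x|$ such that the rows in which $z$ differs from $x$ contain at most $\rho|x|$ black pixels of $x$.
\end{proof}

\section{Neural network training}

In this section, we give two training algorithms. The first produces a network of the types considered in Ref.~\cite{Hua17}. A \emph{shallow ConvAC} with $l$ channels \cite{CSS16} computes a sum of $l$ terms, each a product of functions of single pixels. It is a special case both of the hierarchical Tucker format with $l$ channels and of the tensor train format \cite{Ose11} with matrix dimension $l$.

The algorithm lists the distinct patterns that occur in the positive training examples. Let $g(x)$ be the number of listed patterns that occur in $x$. The classifier is $h(x)=\mathbf 1[g(x)\ge\binom nq]$.

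\begin{theorem} \label{t1}
Let $f$ satisfy Assumptions \ref{a1}, \ref{a2}, let $\mathcal D$ be any distribution, and let $0<\rho,\epsilon<1$. From $\lceil\Pi/\epsilon\rceil$ examples, the algorithm constructs $g$ in time $\poly(n^{r/\rho},1/\epsilon)$ as a shallow ConvAC with $n^{O(r/\rho)}$ channels. Moreover:

(i) Every image accepted by $h$ is $\rho$-close to the class.

(ii) The probability, over the training set and $x\sim\mathcal D$, that $f(x)=1$ and $h(x)=0$ is at most $\epsilon$.

\noindent In particular, the expected error of $h$ is at most $\beta_\rho+\epsilon$.
\end{theorem}

Statement (i) holds for every training set and every input, including inputs that are unlike anything drawn from $\mathcal D$.

\begin{proof}[Proof of Theorem \ref{t1}]
An image has exactly $\binom nq$ patterns, so it is accepted if and only if all of them are listed. Listed patterns are valid, and Corollary \ref{c1} gives (i).

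For (ii), consider the $m$ training images together with the test image. Call one of these $m+1$ examples exceptional if it is positive and has a pattern that no other positive example among them has. There are at most $\Pi$ exceptional examples. A rejected positive test image is exceptional. By symmetry, this has probability at most $\Pi/(m+1)\le\epsilon$.

It remains to write $g$ as a network. The indicator function of a pattern is a product of single-pixel indicators for the rows in $S$, and of at most $q+1$ factors $\mathbf 1[s=t]$, where $s$ is the ink in a band. By the invertibility of the Vandermonde matrix, there are rational numbers $c_{t,\lambda}$, computable in polynomial time, such that
\begin{equation}
\mathbf 1[s=t]=\sum_{\lambda=1}^{n^2+1}c_{t,\lambda}\lambda^s,\qquad s=0,1,\ldots,n^2.
\end{equation}
The function $\lambda^s$ is a product over the pixels of the band. Expanding gives at most $\Pi(n^2+1)^{q+1}$ product terms in total.
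\end{proof}

The algorithm can also be run with statistical queries \cite{Kea98}. Such a query specifies a function $\varphi(x,f(x))\in[-1,1]$ and receives its expectation up to an additive tolerance. Call $\Pr[f(x)=1\text{ and $x$ has the pattern}]$ the mass of a pattern. Statements (i) and (ii) hold for any list that contains all patterns of mass at least $\epsilon/\Pi$ and none of mass zero. To find such a list, encode the patterns on each $S$ as bit strings and extend their prefixes one bit at a time. Keep a prefix if its mass, estimated with tolerance $\epsilon/(4\Pi)$, is at least $3\epsilon/(4\Pi)$. At most $2\Pi/\epsilon$ prefixes of each length survive, so the time remains $\poly(n^{r/\rho},1/\epsilon)$.

The argument also covers tensor trains without Assumption \ref{a1}, and hence dense images.

\begin{corollary} \label{c2}
Let $f:\{0,1\}^N\to\{0,1\}$ have a tensor train of matrix dimension at most $r$; for example, let it be computed by an oblivious read-once branching program of width $r$. Under any distribution, one can train in time $\poly(N^{r/\rho},1/\epsilon)$ a classifier that satisfies (ii) and accepts only strings within Hamming distance $\rho N$ of $f^{-1}(1)$.
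\end{corollary}

\begin{proof}
Apply Lemma \ref{l1} to $L=f^{-1}(1)$ with unit weights. Each $M_{j,y}$ factors through a space of dimension $r$. Use as patterns the at most $(2N)^q$ assignments to $q=\min\{N,\lceil r/\rho\rceil\}$ variables, and argue as above.
\end{proof}

Our second algorithm is stochastic gradient descent on a ReLU network with one hidden layer, acting on the raw pixels. The hidden layer is drawn at random, independently of $f$ and $\mathcal D$, and is kept fixed. Let $\Lambda=\lceil4\Pi/\epsilon\rceil$. For each set $S$ of $q$ rows, draw a filter $\omega_S\in\{1,\ldots,\Lambda\}^{n\times n}$ by giving an independent uniform weight to each pixel in the rows of $S$, and one shared independent uniform weight to each band. The hidden units are
\begin{equation}
\psi_{S,t}(x)=\max\{0,\omega_S\cdot x-t\},\qquad t=-1,0,\ldots,\Lambda n^2-1.
\end{equation}
There are $H=\binom nq(\Lambda n^2+1)$ of them. With output weights $a$, the network predicts $1$ if $a\cdot\psi(x)>0$. We use the hinge loss $\max\{0,1-(2f(x)-1)\,a\cdot\psi(x)\}$.

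\begin{theorem} \label{t2}
Let $f$ satisfy Assumptions \ref{a1}, \ref{a2}, and let $\mathcal D$ be any distribution. Starting from $a=0$, run $m=\lceil(16H^2/\epsilon)^2\rceil=\poly(n^{r/\rho},1/\epsilon)$ steps of stochastic gradient descent with step size $8/(H\sqrt m)$, using a fresh example in each step. The network given by the average of the iterates has expected error at most $2\beta_\rho+\epsilon$.
\end{theorem}

\begin{proof}
We exhibit output weights with small norm and small loss. Let $V_S=\{\omega_S\cdot z:f(z)=1\}$, and define
\begin{equation}
G_S(s)=\binom nq^{-1}-2\cdot\mathbf 1[s\notin V_S]\quad(0\le s\le\Lambda n^2),\qquad g^*(x)=\sum_SG_S(\omega_S\cdot x).
\end{equation}
Set $G_S(-1)=G_S(-2)=0$ and $a^*_{S,t}=G_S(t+1)-2G_S(t)+G_S(t-1)$. Summing these second differences twice gives $g^*=a^*\cdot\psi$. Since $|a^*_{S,t}|\le8$ and $0\le\psi_{S,t}\le H$, we have $\|a^*\|\le8H^{1/2}$ and $\|\psi(x)\|\le H^{3/2}$.

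If $f(x)=1$, then $g^*(x)=1$ and the loss is zero. If $f(x)=0$, the loss is at most $2$, because $g^*\le1$ everywhere. Suppose that $x$ is not $\rho$-close to the class. By Corollary \ref{c1}, its pattern on some $S$ is not valid. The value $\omega_S\cdot x$ is a linear form in the independent weights, and its coefficients are the pixel values and band inks that make up the pattern. Two different patterns on $S$ therefore give the same value with probability at most $1/\Lambda$. With probability at least $1-\Pi/\Lambda$ over the filters, we thus have $\omega_S\cdot x\notin V_S$, so that $g^*(x)\le-1$ and the loss is zero. Altogether, the expected loss of $a^*$ is at most $2\beta_\rho+2\Pi/\Lambda\le2\beta_\rho+\epsilon/2$.

We now use the standard guarantee for a convex loss with subgradients of norm at most $R$ \cite[Chapter 14]{SB14}. After $m$ steps of size $B/(R\sqrt m)$ from zero, the expected loss of the averaged iterate exceeds that of any vector of norm at most $B$ by at most $BR/\sqrt m$. For each choice of the filters, this excess is at most $8H^2/\sqrt m\le\epsilon/2$. Finally, the hinge loss is an upper bound on the error.
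\end{proof}

\section{Lower bounds}

In this section, we show that neither the margin nor the constant rank can be dispensed with. For this we have to hide a hard learning problem in a low-rank class whose members are far from all negative examples. We do so by running an interactive proof on all possible challenges at once.

Let $\mathbb F$ be a field with $p$ elements, where $p$ is a power of two. Consider the complete tree of depth $d$ in which the children of each internal node are indexed by $\mathbb F$. A \emph{checking tree of degree $\Delta$} has a rule $\Gamma_v$ at each node $v$; we require $\Delta<p$ if $d\ge1$. Its input is a word that places a symbol $y_v$ from an alphabet $\Sigma$ at each leaf $v$. The value of that leaf is $\Gamma_v(y_v)\in\mathbb F$. If the children $t\in\mathbb F$ of an internal node $v$ have values $P(t)$ for a polynomial $P$ of degree at most $\Delta$, then $v$ has value $\Gamma_v(P)\in\mathbb F$. Otherwise its value is undefined. The value of the word is the value of the root.

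\begin{lemma} \label{l2}
(i) Two words with different defined values differ in at least $(1-\Delta d/p)p^d$ leaves.

(ii) The value can be computed in one pass over the leaves in lexicographic order. Between consecutive leaves, the computation has at most $p^{(\Delta+1)d}$ possible states, apart from a state recording that the value is undefined.
\end{lemma}

\begin{proof}
If a node has different values under the two words, its two polynomials differ, so at least $p-\Delta$ of its children have different values. By induction, at least $(p-\Delta)^d\ge(1-\Delta d/p)p^d$ leaves differ. For (ii), store for each of the $d$ ancestors of the next leaf the values of its first $\Delta+1$ children, as far as they are known. These determine the polynomial against which the remaining children are checked.
\end{proof}

A word of length $\ell\le n$ over an alphabet of size at most $n$ is drawn as an image by placing one black pixel in each of the first $\ell$ rows, in a column that encodes the symbol. The classes below contain only such drawings, so Assumption \ref{a1} holds with $\sigma\le n$. If the class is recognized in one pass with at most $r$ non-rejecting states after each symbol, then each $F_{i,y}$ has at most $r$ distinct nonzero rows, and Assumption \ref{a2} holds. The drawing of a word that differs from every accepted word in more than $\rho\ell$ positions is not $\rho$-close to the class.

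For a function $u$ on $\{0,1\}^d$ with values in $\mathbb F$ or $\mathbb F^k$, its multilinear extension to $\mathbb F^d$ is
\begin{equation}
\tilde u(z)=\sum_{b\in\{0,1\}^d}\eq(z,b)u(b),\qquad\eq(z,b)=\prod_i\bigl(z_ib_i+(1-z_i)(1-b_i)\bigr).
\end{equation}

\begin{theorem} \label{t3}
There is a function $\kappa(r)\ge1/32$, growing as $r^{\Omega(1/\log\log r)}$, with the following property. Let $0<\rho\le1/4$, $2\le r\le\rho n$, and $Q=n^{\kappa(r)/\rho}$. There are a distribution $\mathcal D$ and a family of functions, each satisfying Assumptions \ref{a1}, \ref{a2} and $\beta_\rho=0$, such that any algorithm making at most $Q-1$ statistical queries of tolerance $1/Q$ has expected error at least $1/2-1/Q$, for some function in the family and some admissible answers.
\end{theorem}

Together with Theorem \ref{t1}, this shows that the statistical query complexity is $n^{\Theta(1/\rho)}$ for every fixed $r\ge2$ and constant accuracy. In the range of the theorem, it is superpolynomial whenever $r$ or $1/\rho$ tends to infinity.

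\begin{proof}[Proof of Theorem \ref{t3}]
For $d\ge0$, let $p$ be the least power of two that is at least $\max\{2,4d\}$. Choose the largest $d$ with $2p^{3d}\le r$, and set $\kappa(r)=2^d/32$. Then $d=\Omega(\log r/\log\log r)$ for large $r$. Let
\[
k=\lfloor\log_pn\rfloor\ge1,\qquad J=\lceil1/(2\rho)\rceil-1,\qquad\Sigma=\mathbb F^k.
\]
We have $1/(4\rho)\le J<1/(2\rho)$, $|\Sigma|\le n$, and $\ell:=Jp^d\le n$.

A message $u$ consists of $J$ functions $u_j:\{0,1\}^d\to\mathbb F^k$. Its encoding is the word of length $\ell$ that lists $\tilde u_j(z)$ for all $j$ and all $z\in\mathbb F^d$. Let $\mathcal D$ be the distribution of the drawing of the encoding of a uniformly random message.

For each $\lambda$ of the same shape as $u$, define $J$ checking trees of degree $2$. In the $j$th tree, the leaf $z$ has the rule $y\mapsto\tilde\lambda_j(z)\cdot y$, and every internal node has the rule $P\mapsto P(0)+P(1)$. Let $\tr:\mathbb F\to\mathbb F_2$ be the field trace. The function $f_\lambda$ accepts the drawing of a word if all $J$ values are defined and their sum has trace zero. By Lemma \ref{l2}(ii), with one more bit for the running trace, this takes at most $2p^{3d}\le r$ states.

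On the encoding of $u$, the node $(z_1,\ldots,z_i)$ of the $j$th tree has the value
\begin{equation}
\sum_{b\in\{0,1\}^{d-i}}(\tilde\lambda_j\cdot\tilde u_j)(z_1,\ldots,z_i,b).
\end{equation}
This follows by induction from the leaves, since the expression has degree at most $2$ in $z_i$. The root values add up to the inner product $\lambda\cdot u$. Hence $f_\lambda$ accepts if and only if $\chi_\lambda(u):=(-1)^{\tr(\lambda\cdot u)}=1$. A rejected encoding and any accepted word have different defined values in some tree. By Lemma \ref{l2}(i), they differ in at least $p^d/2=\ell/(2J)>\rho\ell$ positions. Thus $\beta_\rho=0$.

The functions $\chi_\lambda$ are orthonormal. Since $p^k\ge\sqrt n$, their number is
\begin{equation}
p^{kJ2^d}\ge n^{2^d/(8\rho)}=Q^4.
\end{equation}
We finish with the usual argument for parities \cite{BFJ+94, Kea98}. On encodings, a query has the form $\varphi_0(u)+\chi_\lambda(u)\varphi_1(u)$ with $|\varphi_1|\le1$. Answer $\mathbb E\varphi_0$ whenever this is admissible. By Bessel's inequality, it is admissible for all but at most $Q^2$ values of $\lambda$. Fix the random choices of the algorithm, and consider its run on these answers. Its output, written as a $\pm1$-valued function, has correlation greater than $1/Q$ with at most $Q^2$ of the $\chi_\lambda$. So for all but at most $Q^3$ values of $\lambda$, this run takes place and has error at least $(1-1/Q)/2$. For uniformly random $\lambda$, the expected error is at least $(1-1/Q)^2/2\ge1/2-1/Q$.
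\end{proof}

The last result applies to all algorithms. For a rectangle $A$ with perimeter $|\partial A|$, let $F_A$ be the matrix of values of $f$ with rows indexed by the configurations in $A$ and columns by those outside $A$. The ConvAC representation of Ref.~\cite{Hua17} is derived from the condition $\rank F_A=\poly|\partial A|$. Our hard instances satisfy this condition as well.

\begin{theorem} \label{t4}
Suppose an algorithm running in time $2^{\poly(\log n)}$ outputs a circuit with expected error at most $1/4$ whenever Assumptions \ref{a1}, \ref{a2} hold with $\sigma,r\le n$, every rectangle satisfies $\rank F_A\le|\partial A|^2$, and $\beta_{1/4}=0$. Then Boolean formulas of size $s$ on at most $s$ variables can be weakly learned under every distribution in time $2^{\poly(\log s)}$. Consequently, RSA can be inverted and Blum integers can be factored in randomized quasi-polynomial time.
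\end{theorem}

\begin{proof}
Kearns and Valiant \cite{KV94} reduce the two cryptographic problems, in randomized polynomial time, to weakly learning formulas of polynomial size. It therefore suffices to prove the statement about formulas.

We first put formulas in a common form. A formula of size $s$ has an equivalent formula of depth $O(\log s)$ \cite{Spi71}. After padding and duplicating subformulas, we can write it as a complete binary NAND tree whose depth is $O(\log s)$ and depends only on $s$, with literals at the leaves. Replace each leaf by an OR of all literals, each multiplied by a selector bit, and express these ORs by identical complete NAND trees. The result is a complete NAND tree of depth $e=O(\log s)$ whose leaf $b\in\{0,1\}^e$ has value $\theta(b)u(b)$. Here the bit $\theta(b)$ depends only on the formula, and the literal $u(b)$ only on the input.

Let $V_i:\mathbb F^i\to\mathbb F$ be the multilinear extension of the values at depth $i$, so that $V_0$ is the output. Then
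\begin{equation} \label{gkr}
V_i(z)=\sum_{b\in\{0,1\}^i}\eq(z,b)W_i(b),\qquad
W_i(b)=\begin{cases}1-V_{i+1}(b,0)V_{i+1}(b,1),&i<e,\\ \tilde\theta(b)\tilde u(b),&i=e.\end{cases}
\end{equation}
As a polynomial in $b\in\mathbb F^i$, the summand has degree at most $3$ in each variable.

We build a checking tree of degree $3$ in stages $i=0,\ldots,e$, following the protocol of Ref.~\cite{GKR15}. Stage $i$ starts at a node with intended value $V_i(z)$, where $z$ is determined by the position of the node. It continues for $i$ levels with the rule $P\mapsto P(0)+P(1)$. The node reached by the steps $t_1,\ldots,t_j$ has as its intended value the sum in Eq.~(\ref{gkr}) with the first $j$ variables of $b$ set to $t_1,\ldots,t_j$. After $i$ steps $t=(t_1,\ldots,t_i)$, we reach a node with intended value $\eq(z,t)W_i(t)$. There are two cases.

\emph{Case 1}. If $i<e$, this node has the rule $P\mapsto\eq(z,t)(1-P(0)P(1))$. Its child $t'$ has intended value $V_{i+1}(t,t')$, which has degree at most one in $t'$, and starts stage $i+1$.

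\emph{Case 2}. If $i=e$, this node is a leaf with the rule $y\mapsto\eq(z,t)\tilde\theta(t)y$, for $y\in\Sigma=\mathbb F$.

The encoding of an input places $\tilde u(t)$ at each such leaf. It does not depend on the formula. On an encoding, induction from the leaves shows that every node has its intended value, so the root has the value of the formula. The depth is $d=O(e^2)$. Choose $6d\le p<12d$, and accept the words of value $1$. By Lemma \ref{l2}(i), an encoding of value $0$ differs from every accepted word in at least half of the $\ell=p^d$ positions. This gives $\beta_{1/4}=0$ for every distribution on encodings.

To draw the words, let $R=2p^{4d+1}$ and $n=2\ell R$. The $j$th symbol is drawn in a \emph{slot} consisting of the $p$ pixels of row $j$ that start at column $2(j-1)R+1$. Assumptions \ref{a1}, \ref{a2} hold with $\sigma=p$ and $r=p^{4d}$, both at most $n$. A rectangle $A$ of width at most $R$ meets at most one slot, so $F_A$ has at most $|\partial A|$ nonzero rows. Now let $A$ be wider. Order the slot pixels row by row. Both coordinates are nondecreasing in this order, so the slot pixels in $A$ form an interval. The class can be recognized by reading the slot pixels in this order with at most $(p+1)p^{4d}\le R$ non-rejecting states, while requiring all other pixels to be white. Summing over the states at the two ends of the interval expresses $F_A$ as a sum of $R^2$ matrices of rank at most one. In both cases, $\rank F_A\le|\partial A|^2$.

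Examples for the unknown formula can thus be converted into examples for the assumed algorithm. Since $\log n=O(\log^2s\log\log s)$, the conversion and the training take time $2^{\poly(\log s)}$. Composing the output with the encoding gives expected error at most $1/4$. Repeating and testing on fresh examples gives a weak learner.
\end{proof}

\section{Discussions}

The representation theorems of Ref.~\cite{Hua17} use the two assumptions only through rank bounds such as $\sigma r$ across a horizontal cut. Training distinguishes the two factors. The configuration of a row can be read from the image, and $\sigma$ enters only the base of the running time. The remaining $r$ dimensions are hidden, and they enter the exponent. Theorem \ref{t1} also shows that depth is unnecessary for these classes up to a margin, although it gives an exponential advantage for representing generic deep ConvACs \cite{CSS16}.

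The closest precedent for Lemma \ref{l1} is in property testing. Building on the testability of regular languages \cite{AKNS01}, Newman \cite{New02} gave a one-sided tester with $(2^w/\rho)^{O(w)}$ queries for oblivious read-once branching programs of width $w$. This implies a local-to-global statement with that many positions. It does not help under Assumptions \ref{a1}, \ref{a2}, where a program has to remember a row and so has width polynomial in $n$. Lemma \ref{l1} needs only $\lceil r/\rho\rceil$ positions and depends only on the rank that remains after a symbol is fixed, but it does not provide a tester. Its form resembles the length--width inequality for paths and cuts \cite{MS56}. The rule of keeping the patterns seen in positive examples is Valiant's algorithm for conjunctive normal forms with short clauses \cite{Val84}.

The checking trees are built from the sum-check protocol \cite{LFKN92} and its extension to circuits \cite{GKR15}. Ref.~\cite{GZ23} pursues a related idea, encoding a stream so that a randomized small-space computation on it tolerates errors. Our setting calls for a deterministic computation, but it only has to detect errors.

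To our knowledge, earlier training guarantees in this area need either stronger access to the target or a model of the data. Low-rank functions can be learned with membership and equivalence queries \cite{BBB+00}. Tensor network states can be learned, even agnostically, from quantum copies \cite{BBK+24, CC26}. Guarantees for deep networks trained on examples assume a hierarchical generative model \cite{MS18, RDKL26} or labels for intermediate concepts \cite{Dan26}. Bounds on the VC dimension of tensor networks \cite{KR21} control generalization but not the running time. Theorems \ref{t1}, \ref{t2} use only random examples and hold for every distribution.

Our algorithms are not practical: for $r=2$ and $\rho=1/10$, the patterns already involve $20$ rows. Theorem \ref{t3} shows that a statistical query algorithm cannot avoid an exponent of order $1/\rho$ without further assumptions. Two questions remain open. The first is the exact dependence of the exponent on the rank, which for such algorithms lies between $r^{\Omega(1/\log\log r)}$ and $O(r)$. The second is whether polynomial-time training remains possible when a constant fraction of the labels is corrupted adversarially.

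\end{document}
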